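\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Parity Law for the Optimal Speed of Gain-Limited Matrix-Scaled Consensus over Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast continuous-time matrix-scaled consensus can be made on a fixed connected undirected graph, when each constant definite $d\times d$ scaling matrix has norm at most the inverse degree of its agent. Speed is measured by the worst-case time constant of the Laplacian disagreement. With symmetric scalings the best value is $1/\lambda_2$, where $\lambda_k$ denotes the $k$-th normalized Laplacian eigenvalue. First, for even $d$, the optimum is shown to be of order $\lambda_2^{-1/2}$ on every graph. Explicit scaled rotations attain this order without any added state. Second, for odd $d$, the optimum is shown to equal $\lambda_2^{-1/2}+\lambda_{d+1}^{-1}+\rho$ up to factors polynomial in $d$, where $\rho$ is defined by effective resistances. Thus, a ring of $n$ agents needs time of order $n$ in the plane and of order $n^2$ in space. On suitable graphs, the obstruction in odd dimensions persists for arbitrary real gain matrices under the same norm bound. Third, the same quantities give the order of the least coupling gain that synchronizes all identical agents of a given Lipschitz constant with bounded overshoot.
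\end{abstract}

\begin{IEEEkeywords}
multi-agent systems, matrix-scaled consensus, convergence time, synchronization, spectral graph theory
\end{IEEEkeywords}

\section{Introduction}
Vehicle formations, sensor networks and coupled oscillators are often coordinated by letting each agent move toward its neighbors. On an undirected network, the time needed to agree is the inverse of the spectral gap of the Laplacian \cite{OFM}. The same number governs the coupling gain needed for synchronization \cite{WuChua}. On a ring it grows with the square of the number of agents.

In scaled consensus \cite{Roy}, the states agree after multiplication by prescribed scalars. Matrix-scaled consensus (MSC) \cite{MSC22} replaces these scalars by positive or negative definite $d\times d$ matrices, which need not be symmetric. Trinh, Vu, Le-Phan and Nguyen \cite{MSC23} developed the model for undirected networks. For symmetric scalings, they bounded each eigenvalue of the matrix-scaled Laplacian by multiples of the corresponding eigenvalue of the graph. They identified asymmetry as a main obstacle, and their coupling gain for general scalings is expressed through a Lyapunov matrix whose size is not estimated. Related studies of misaligned frames \cite{ATL} and of phase-bounded agents \cite{WCQ} give conditions for convergence. This leaves a basic question open: how fast can MSC be?

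Several ways to speed up diffusive dynamics are known. The inverse gap can be reduced to its square root by adding memory \cite{OCR,Olshevsky,Sarlette} or by over-relaxed sequential updates \cite{Kahan}. Lifting to a larger state space can give the same gain, and essentially no more \cite{CPL,EL}. Unequal weights in the two directions of an edge improve the stability margin of a platoon \cite{BMH}. A skew-symmetric drift accelerates a linear gradient flow \cite{LNP}, but the optimal drift couples arbitrary coordinates and has no prescribed norm bound. In MSC the edges stay undirected, no state is added, and each agent has only one constant matrix.

In this paper, we answer the question, up to factors depending only on $d$, for every connected undirected weighted graph. Time is continuous, and the norm of each scaling matrix is at most the inverse degree. Let $\tau_d^*$ be the best achievable time constant of the Laplacian disagreement, and let $\lambda_k$ be the normalized Laplacian eigenvalues. We prove that
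\begin{align}\label{eq:law}
\tau_d^*\asymp
\begin{cases}
\lambda_2^{-1/2}, & d \text{ even},\\
\lambda_2^{-1/2}+\lambda_{d+1}^{-1}+\rho, & d \text{ odd},
\end{cases}
\end{align}
where $\rho$ is defined in \eqref{eq:rho}. Symmetric scalings cannot improve on $1/\lambda_2$. First, for even $d$, we let the agents on the two sides of a cut rotate their inputs by nearly a right angle in opposite directions. The inverse scalings then almost cancel along the cut. Second, for odd $d$, every scaling has a real eigenvalue, which prevents this cancellation in one direction. Up to $d$ clusters can use different directions, but $d+1$ clusters cannot. This explains the term $\lambda_{d+1}^{-1}$, while $\rho$ accounts for clusters of unequal size. Third, we give graphs on which the obstruction holds for all real gain matrices under the same bound, definite or not. Finally, we transfer \eqref{eq:law} to the coupling gain of identical Lipschitz agents. For even $d$, the classical threshold of order $1/\lambda_2$ drops to order $\lambda_2^{-1/2}$.

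The upper bounds use an energy corrected by a cross term, a device from hypocoercivity \cite{Villani}. The lower bound $\lambda_2^{-1/2}$ parallels the one for lifts \cite{CPL,EL}. The odd case uses a theorem of Lee, Oveis Gharan and Trevisan \cite{LOT}, truncation arguments from the theory of capacities \cite{Mazya}, and a partition lemma that builds on \cite{KLLOT}.

The paper proceeds as follows. Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:alg} derives three estimates for the matrix-scaled Laplacian. The law \eqref{eq:law} is proved in Section~\ref{sec:single}. Section~\ref{sec:dyn} treats agents with internal dynamics. Examples and conclusions are given in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The standard basis of $\mb{R}^d$ is $\m{e}_1,\ldots,\m{e}_d$, and $\m{1}_d$ is the vector of ones. A real matrix $\m{A}$, symmetric or not, is positive definite if $\bm\xi^\top\m{A}\bm\xi>0$ for all $\bm\xi\ne\m{0}$, and negative definite if $-\m{A}$ is positive definite. We set $\sign(\m{A})=1$ and $-1$ in the two cases, and $|\m{A}|=\sign(\m{A})\m{A}$. The order on symmetric matrices is $\succeq$. We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on $d$.

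\subsection{Graph theory}
Let $\mc{G}=(\mc{V},\mc{E})$ be a connected undirected graph with $n\ge2$ vertices, no self-loops, edge weights $w_{ij}>0$, neighbor sets $\mc{N}_i$ and Laplacian $\m{L}$. The degree of $i$ is $m_i=\sum_{j\in\mc{N}_i}w_{ij}$, and $m(\mc{A})=\sum_{i\in\mc{A}}m_i$. For a scalar- or vector-valued function $\m{y}=(\m{y}_i)_{i\in\mc{V}}$, put
\begin{align*}
\|\m{y}\|_m^2=\sum_{i}m_i\|\m{y}_i\|^2,\qquad
\Phi(\m{y})=\sum_{\{i,j\}\in\mc{E}}w_{ij}\|\m{y}_i-\m{y}_j\|^2\le2\|\m{y}\|_m^2 .
\end{align*}
We call $\Phi$ the \emph{disagreement}. A quadratic form and its bilinear form are denoted by the same letter. If $\m{u}^0,\ldots,\m{u}^k$ have disjoint supports, each edge meets at most two supports, so
\begin{align}\label{eq:disjoint}
\Phi\Big(\sum\nolimits_a\m{u}^a\Big)\le2\sum\nolimits_a\Phi(\m{u}^a).
\end{align}

The eigenvalues of $\text{diag}(m_i)^{-1}\m{L}$ are $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n\le2$. Its eigenvectors $\bm\psi_1,\ldots,\bm\psi_n$ are chosen orthonormal for $\|\cdot\|_m$. We set $\lambda_k^{-1}=0$ for $k>n$.

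For disjoint nonempty $\mc{A},\mc{B}\subset\mc{V}$, the effective resistance $R(\mc{A},\mc{B})$ is the inverse of the minimum of $\Phi(\m{h})$ over scalar functions equal to $1$ on $\mc{A}$ and $0$ on $\mc{B}$. By truncation, a minimizer can be taken with values in $[0,1]$. Define
\begin{align}\label{eq:rho}
\rho=\max_{\mc{A},\mc{B}:\ m(\mc{B})\ge m(\mc{V})/2}\ \min\Big\{m(\mc{A})R(\mc{A},\mc{B}),\ \sqrt{m(\mc{V})R(\mc{A},\mc{B})}\Big\}.
\end{align}

\subsection{The multi-agent system and the objective}
Agent $i$ has a state $\m{x}_i\in\mb{R}^d$, $d\ge1$, and a constant positive or negative definite matrix $\m{S}_i$. The MSC algorithm of \cite{MSC22,MSC23} is
\begin{align}\label{eq:msc}
\dot{\m{x}}_i=-\sign(\m{S}_i)\sum_{j\in\mc{N}_i}w_{ij}(\m{S}_i\m{x}_i-\m{S}_j\m{x}_j),\quad i=1,\ldots,n.
\end{align}
The scaled states $\m{y}_i=\m{S}_i\m{x}_i$ converge exponentially to a common point \cite{MSC22}. With the gains $\m{D}_i=|\m{S}_i|$, they obey
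\begin{align}\label{eq:y}
\dot{\m{y}}=-\bm\Theta\m{y},\qquad \bm\Theta=\text{blkdiag}(\m{D}_1,\ldots,\m{D}_n)\bar{\m{L}},\qquad\bar{\m{L}}=\m{L}\otimes\m{I}_d .
\end{align}
The matrix $\bm\Theta$ is similar to the matrix-scaled Laplacian of \cite{MSC23}. Some lower bounds will be proved for \eqref{eq:y} with more general real gains $\m{D}_i$.

Multiplying all gains by a positive number only rescales time, so a gain limit is needed. We impose
\begin{align}\label{eq:budget}
\|\m{D}_i\|\le1/m_i,\quad i=1,\ldots,n.
\end{align}
In words, the speed of $\m{y}_i$ is at most its distance to the weighted average of its neighbors. Definite scalings satisfying \eqref{eq:budget} are called \emph{admissible}. The \emph{time constant} of \eqref{eq:y} is
\begin{align}\label{eq:tau}
\tau=\sup_{\Phi(\m{y}(0))>0}\ \frac{2}{\Phi(\m{y}(0))}\int_0^\infty\Phi(\m{y}(t))\,dt .
\end{align}
The standard choice $\m{S}_i=\m{I}_d/m_i$ has $\tau=1/\lambda_2$. Our objective is to find the infimum $\tau_d^*$ of $\tau$ over admissible scalings.

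\begin{remark}\label{rem:tau}
For definite scalings $\Phi(\m{y},\bm\Theta\m{y})\ge0$, so $\Phi(\m{y}(t))$ is nonincreasing. Let $t_0$ be the least time by which the disagreement of every solution is halved. Then $\tau\le2t_0\sum_{k\ge0}2^{-k}$, and $2t\Phi(\m{y}(t))\le\tau\Phi(\m{y}(0))$. Hence $\tau/4\le t_0\le\tau$. Also, $\tau/2$ is the largest eigenvalue of the Lyapunov matrix used in \cite{MSC23}, when that matrix is computed in a basis orthonormal for $\Phi$.
\end{remark}

\section{Algebraic estimates for the matrix-scaled Laplacian}\label{sec:alg}
In this section the gains are invertible. Write $\m{M}_i=\m{D}_i^{-1}$, $\m{M}=\text{blkdiag}(\m{M}_1,\ldots,\m{M}_n)$, $\mc{U}=\text{im}(\bm\Theta)$ and $\mc{C}=\{\m{1}_n\otimes\m{c}:\m{c}\in\mb{R}^d\}=\ker(\bm\Theta)$.

\subsection{Consequences of a small time constant}
If $\tau<\infty$, the quadratic form $V(\m{y})=2\int_0^\infty\Phi(e^{-t\bm\Theta}\m{y})\,dt$ satisfies
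\begin{align}\label{eq:V}
0\le V(\m{y})\le\tau\Phi(\m{y}),\qquad V(\m{y},\bm\Theta\m{y})=\Phi(\m{y}).
\end{align}

\begin{lemma}\label{lem:nec}
Let the gains be invertible and satisfy \eqref{eq:budget}, and let $\tau<\infty$. Then:
\begin{enumerate}
\item[(i)] $\Phi(\m{y})\le\tau^2\Phi(\bm\Theta\m{y}-\mu\m{y})$ for all $\m{y}\in\mb{C}^{dn}$ and $\text{Re}\,\mu\le0$;
\item[(ii)] $\mb{R}^{dn}=\mc{C}\oplus\mc{U}$;
\item[(iii)] for all $\m{u}\in\mc{U}$ and $\m{v}\in\mb{R}^{dn}$,
\begin{align}
\m{v}^\top\m{M}\m{u}&\le\tau\sqrt{\Phi(\m{v})\Phi(\m{u})},\label{eq:mass}\\
\|\m{u}\|_m^2\le\sum\nolimits_i\|\m{M}_i\m{u}_i\|^2/m_i&\le2\tau^2\Phi(\m{u}).\label{eq:speed}
\end{align}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Extend $V$ and $\Phi$ to Hermitian forms. By \eqref{eq:V} and the Cauchy--Schwarz inequality,
\[\Phi(\m{y})\le\text{Re}\,V(\m{y},\bm\Theta\m{y}-\mu\m{y})\le\tau\sqrt{\Phi(\m{y})\Phi(\bm\Theta\m{y}-\mu\m{y})}.\]

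(ii) If $\bm\Theta\m{y}\in\mc{C}$, then (i) gives $\Phi(\m{y})=0$, so $\bm\Theta\m{y}=\m{0}$. Thus the kernel and the image of $\bm\Theta$ intersect trivially.

(iii) Write $\m{u}=\bm\Theta\m{y}$. Then $\m{v}^\top\m{M}\m{u}=\Phi(\m{v},\m{y})$ and $\Phi(\m{y})\le\tau^2\Phi(\m{u})$, which proves \eqref{eq:mass}. The first inequality of \eqref{eq:speed} follows from \eqref{eq:budget}. For the second, take $\m{v}_i=\m{M}_i\m{u}_i/m_i$ in \eqref{eq:mass} and use $\Phi(\m{v})\le2\|\m{v}\|_m^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:trace}
Under the assumptions of Lemma~\ref{lem:nec}, let $\m{g}^0,\ldots,\m{g}^d$ be nonzero scalar functions with disjoint supports. Suppose that, for some $\Lambda,\kappa>0$ and every $a$,
\[\Phi(\m{g}^a)\le\Lambda\|\m{g}^a\|_m^2,\qquad\sum\nolimits_i(g_i^a)^2\tr(\m{M}_i)\ge\kappa\|\m{g}^a\|_m^2 .\]
Then $\tau\ge\kappa/(2d\Lambda)$.
\end{lemma}
\begin{IEEEproof}
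The trace condition gives unit vectors $\bm\zeta_a$ with $\sum_i(g^a_i)^2\bm\zeta_a^\top\m{M}_i\bm\zeta_a\ge(\kappa/d)\|\m{g}^a\|_m^2$. Since $\mc{U}$ has codimension $d$, it contains a nonzero linear combination $\m{u}$ of the $d+1$ vectors $\m{g}^a\otimes\bm\zeta_a$. The supports are disjoint, so $\m{u}^\top\m{M}\m{u}\ge(\kappa/d)\|\m{u}\|_m^2$. By \eqref{eq:disjoint}, $\Phi(\m{u})\le2\Lambda\|\m{u}\|_m^2$. Now apply \eqref{eq:mass} with $\m{v}=\m{u}$.
\end{IEEEproof}

\subsection{Skew-symmetric parts that cancel along a cut}
Give each vertex a sign $s_i\in\{1,-1\}$, and let $\mc{K}$ be the set of edges whose ends have opposite signs. Put $\sigma_i=s_i\sum_{j:\{i,j\}\in\mc{K}}w_{ij}$, so that $\sum_i\sigma_i=0$. We fix the signs so that
\begin{align}\label{eq:cut}
|\sigma_i|\ge m_i/2,\quad i=1,\ldots,n.
\end{align}
Such signs are found by a familiar local rule. One at a time, a vertex that violates \eqref{eq:cut} flips its sign. Each flip increases the weight of $\mc{K}$, so the process stops.

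\begin{lemma}\label{lem:upper}
Let $\m{J}=-\m{J}^\top$ with $\|\m{J}\|\le1$, and let $\m{H}_i=\m{H}_i^\top\succeq\varepsilon m_i\m{I}_d$ with $\varepsilon>0$. Suppose that
\begin{align}\label{eq:poinc}
\min_{\m{c}\in\mb{R}^d}\sum\nolimits_i(\m{y}_i-\m{c})^\top\m{H}_i(\m{y}_i-\m{c})\le\alpha\Phi(\m{y}),\quad\forall\m{y}\in\mb{R}^{dn}.
\end{align}
Then the gains $\m{D}_i=(\m{H}_i+\sigma_i\m{J})^{-1}$ are positive definite and give $\tau\le4\alpha+5/\varepsilon$.
\end{lemma}
\begin{IEEEproof}
The matrices $\m{M}_i=\m{H}_i+\sigma_i\m{J}$ are positive definite, and so are their inverses. Let $\m{H}=\text{blkdiag}(\m{H}_1,\ldots,\m{H}_n)$ and $\Phi=\Phi(\m{y}(t))$. From $\m{M}\dot{\m{y}}=-\bar{\m{L}}\m{y}$ we get
\begin{align}\label{eq:two}
\dot\Phi=-2\dot{\m{y}}^\top\m{H}\dot{\m{y}}\le-2\varepsilon\|\dot{\m{y}}\|_m^2,\qquad
\Phi=-\m{y}^\top\m{H}\dot{\m{y}}-\sum\nolimits_i\sigma_i\m{y}_i^\top\m{J}\dot{\m{y}}_i .
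\end{align}
For $e=\{i,j\}\in\mc{K}$ with $s_i=1$, set $\m{a}_e=\m{y}_i-\m{y}_j$ and $\m{b}_e=\m{y}_i+\m{y}_j$. The edge $e$ contributes to the last sum $w_e$ times
\[\m{y}_i^\top\m{J}\dot{\m{y}}_i-\m{y}_j^\top\m{J}\dot{\m{y}}_j=\tfrac12\big(\m{a}_e^\top\m{J}\dot{\m{b}}_e+\m{b}_e^\top\m{J}\dot{\m{a}}_e\big)=\tfrac12\tfrac{d}{dt}\big(\m{b}_e^\top\m{J}\m{a}_e\big)+\m{a}_e^\top\m{J}\dot{\m{b}}_e .\]
Consider the Lyapunov function
\[W=\m{y}^\top\m{H}\m{y}+\sum_{e\in\mc{K}}w_e\m{b}_e^\top\m{J}\m{a}_e+\Phi/\varepsilon .\]
We have $\sum_e w_e\|\m{a}_e\|^2\le\Phi$ and $\sum_e w_e\|\dot{\m{b}}_e\|^2\le2\|\dot{\m{y}}\|_m^2$. Thus \eqref{eq:two} yields
\[\dot W=-2\Phi-2\sum_{e\in\mc{K}}w_e\m{a}_e^\top\m{J}\dot{\m{b}}_e+\dot\Phi/\varepsilon\le-2\Phi+2\sqrt{2\Phi}\,\|\dot{\m{y}}\|_m-2\|\dot{\m{y}}\|_m^2\le-\Phi .\]
The middle term of $W$ has modulus at most $\sqrt{2\Phi}\,\|\m{y}\|_m\le\m{y}^\top\m{H}\m{y}+\Phi/(2\varepsilon)$. Therefore
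\begin{align}\label{eq:W}
0\le W\le2\m{y}^\top\m{H}\m{y}+\frac{3\Phi}{2\varepsilon},\qquad\int_0^\infty\Phi\,dt\le W(0).
\end{align}

It remains to bound $\m{y}^\top\m{H}\m{y}$. Let $\bar{\m{H}}=\sum_i\m{H}_i=\sum_i\m{M}_i\succeq\varepsilon m(\mc{V})\m{I}_d$. The sum $\sum_i\m{M}_i\m{y}_i$ is conserved. Subtracting a vector of $\mc{C}$ from the solution does not change $\Phi$, so we may assume that this sum is zero. The minimizer $\m{c}$ in \eqref{eq:poinc} then satisfies
\[\bar{\m{H}}\m{c}=\sum\nolimits_i\m{H}_i\m{y}_i=-\m{J}\sum\nolimits_{e\in\mc{K}}w_e\m{a}_e .\]
Since $\sum_e w_e\le m(\mc{V})/2$, we obtain $\|\bar{\m{H}}\m{c}\|^2\le m(\mc{V})\Phi/2$ and $\m{c}^\top\bar{\m{H}}\m{c}\le\Phi/(2\varepsilon)$. Hence
\begin{align}\label{eq:yHy}
\m{y}^\top\m{H}\m{y}=\sum\nolimits_i(\m{y}_i-\m{c})^\top\m{H}_i(\m{y}_i-\m{c})+\m{c}^\top\bar{\m{H}}\m{c}\le\Big(\alpha+\frac1{2\varepsilon}\Big)\Phi .
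\end{align}
Substituting this into \eqref{eq:W} proves the lemma.
\end{IEEEproof}

\section{Optimal matrix-scaled consensus of single-integrator agents}\label{sec:single}
\subsection{Even dimensions}
Let $d$ be even and $\m{J}=\m{I}_{d/2}\otimes\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For $\varepsilon>0$, we propose the scaled rotations
\begin{align}\label{eq:even}
\m{S}_i=\tfrac12(\varepsilon m_i\m{I}_d+\sigma_i\m{J})^{-1}=\frac{\varepsilon m_i\m{I}_d-\sigma_i\m{J}}{2(\varepsilon^2m_i^2+\sigma_i^2)},\quad i=1,\ldots,n.
\end{align}

\begin{theorem}\label{thm:even}
Let $\mc{G}$ be any connected undirected weighted graph.
\begin{enumerate}
\item[(i)] For every $d$, all invertible real gains satisfying \eqref{eq:budget} have $\tau\ge(2\lambda_2)^{-1/2}$. Symmetric admissible scalings have $\tau\ge1/\lambda_2$.
\item[(ii)] For even $d$, the scalings \eqref{eq:even} are admissible and have $\tau\le8\varepsilon/\lambda_2+10/\varepsilon$. Taking $\varepsilon=\sqrt{\lambda_2}$ gives
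\[\frac1{\sqrt{2\lambda_2}}\le\tau_d^*\le\frac{18}{\sqrt{\lambda_2}} .\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Assume $\tau<\infty$. By Lemma~\ref{lem:nec}(ii), there is $\m{c}$ such that $\m{u}=\bm\psi_2\otimes\m{e}_1-\m{1}_n\otimes\m{c}\in\mc{U}$. Then $\|\m{u}\|_m\ge1$ and $\Phi(\m{u})=\lambda_2$, so \eqref{eq:speed} gives the first claim. Symmetric admissible scalings satisfy $\m{M}_i\succeq m_i\m{I}_d$, so \eqref{eq:mass} gives $1\le\m{u}^\top\m{M}\m{u}\le\tau\lambda_2$.

(ii) By \eqref{eq:cut}, $\|\m{S}_i\|=\frac12(\varepsilon^2m_i^2+\sigma_i^2)^{-1/2}\le1/m_i$. Condition \eqref{eq:poinc} holds for $\m{H}_i=\varepsilon m_i\m{I}_d$ with $\alpha=\varepsilon/\lambda_2$. The factor $\frac12$ in \eqref{eq:even} doubles the bound of Lemma~\ref{lem:upper}.
\end{IEEEproof}

\begin{remark}
The only global parameter in \eqref{eq:even} is $\varepsilon$. If a lower bound $\gamma\le\lambda_2$ is known, then $\varepsilon=\sqrt\gamma$ gives $\tau\le18/\sqrt\gamma$. The scaled states converge to $\sum_j\m{x}_j(0)/(2\varepsilon m(\mc{V}))$. If the matrices $\m{S}_i$ are already prescribed by a desired formation, one may replace the factor $\sign(\m{S}_i)$ in \eqref{eq:msc} by $\m{S}_i^{-1}\m{D}_i$. This keeps the formation and produces \eqref{eq:y} with any chosen gains.
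\end{remark}

\begin{remark}
Nonlinear or centralized feedback cannot improve the order $\lambda_2^{-1/2}$ under the same speed limit. Consider any absolutely continuous trajectory from $\bm\psi_2\otimes\m{e}_1$ with $\|\dot{\m{y}}_i\|\le\|(\bar{\m{L}}\m{y})_i\|/m_i$, so that $\|\dot{\m{y}}\|_m\le\sqrt{2\Phi}$. Suppose that $v(t):=2\int_t^\infty\Phi\le\tau\Phi(\m{y}(t))$ for all $t$. Then $\frac{d}{dt}\sqrt v\le-\sqrt{\Phi/\tau}$ while $v>0$, so the trajectory has length at most $\tau\sqrt{2\lambda_2}$. It converges to $\mc{C}$, which is at distance one from its starting point. Hence $\tau\ge(2\lambda_2)^{-1/2}$.
\end{remark}

\begin{remark}
The disagreement never increases, but the distance to the limit $\m{y}_\infty$ may increase at first. For \eqref{eq:even} with $\varepsilon=\sqrt{\lambda_2}$, inequality \eqref{eq:yHy} and Remark~\ref{rem:tau} give
\[\|\m{y}(t)-\m{y}_\infty\|_m^2\le6\lambda_2^{-1}2^{-t/\tau}\|\m{y}(0)-\m{y}_\infty\|_m^2 .\]
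So the settling time in this norm has at most an extra logarithmic factor.
\end{remark}

\subsection{Odd dimensions}
Let $d$ be odd and $T=\lambda_2^{-1/2}+\lambda_{d+1}^{-1}+\rho$. The design uses the following lemma, which is proved in Appendix~\ref{app:B}. It requires no gap between consecutive eigenvalues.

\begin{lemma}\label{lem:part}
For every $k\ge1$, the set $\mc{V}$ has a partition into sets $\mc{V}_1,\ldots,\mc{V}_k$, some possibly empty, such that every scalar function $\m{f}$ satisfies
\[\sum_{a=1}^k\min_{c\in\mb{R}}\sum_{i\in\mc{V}_a}m_i(f_i-c)^2\le49k^7\lambda_{k+1}^{-1}\Phi(\m{f}).\]
\end{lemma}

Take this partition with $k=d$. Let $\m{J}$ be skew-symmetric, zero on $\bm\nu=\m{1}_d/\sqrt d$, and isometric on the even-dimensional space $\bm\nu^\perp$. With $\varepsilon=1/T$, we propose
\begin{align}\label{eq:odd}
\m{S}_i=\frac1{41d}\big(\varepsilon m_i\m{I}_d+m_i\m{e}_a\m{e}_a^\top+\sigma_i\m{J}\big)^{-1},\quad i\in\mc{V}_a,\ a=1,\ldots,d.
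\end{align}

\begin{theorem}\label{thm:odd}
There is an absolute constant $C$ such that, for every odd $d$ and every connected undirected weighted graph:
\begin{enumerate}
\item[(i)] if the real gains $\m{D}_i$ satisfy \eqref{eq:budget} and have all their eigenvalues in the open right half-plane, then $\tau\ge T/(Cd^7)$;
\item[(ii)] the scalings \eqref{eq:odd} are admissible and have $\tau\le Cd^8T$.
\end{enumerate}
Part (i) covers all admissible scalings, so $\tau_d^*\asymp\lambda_2^{-1/2}+\lambda_{d+1}^{-1}+\rho$.
\end{theorem}
\begin{IEEEproof}
(i) Assume $\tau<\infty$. Since $d$ is odd, $\m{D}_i$ has a real eigenvalue, and it lies in $(0,1/m_i]$. The inverses of the other eigenvalues have positive real parts. Thus
\begin{align}\label{eq:tr}
\tr(\m{M}_i)\ge m_i,\quad i=1,\ldots,n.
\end{align}
We bound the three terms of $T$ in turn. The first is covered by Theorem~\ref{thm:even}(i). The second is zero if $n\le d$. If $n>d$, apply Lemma~\ref{lem:trace} with $\kappa=1$ to the $d+1$ functions given by Lemma~\ref{lem:LOT} in Appendix~\ref{app:A}. This yields $\lambda_{d+1}^{-1}\le2C_0d(d+1)^6\tau$.

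For the third term, let $\mc{A},\mc{B}$ attain the maximum in \eqref{eq:rho}. Write $R=R(\mc{A},\mc{B})$, and let $\m{h}$ be a minimizer in its definition. Set $f_i=\min\{2h_i,1\}$ and $g_i=\max\{2h_i-1,0\}$. Then $\Phi(\m{f})$ and $\Phi(\m{g})$ are at most $4/R$, and $f_i=1$ whenever $g_i>0$. By Lemma~\ref{lem:nec}(ii), there is a matrix $\m{P}$ such that
\[\m{u}(\bm\xi)=\m{f}\otimes\bm\xi-\m{1}_n\otimes\m{P}\bm\xi\in\mc{U},\quad\forall\bm\xi\in\mb{R}^d .\]
This function equals $-\m{P}\bm\xi$ on $\mc{B}$, so \eqref{eq:speed} gives $\frac12m(\mc{V})\|\m{P}\|^2\le8\tau^2/R$. If $\|\m{P}\|>1/2$, it follows that $\sqrt{m(\mc{V})R}\le8\tau$.

Suppose instead that $\|\m{P}\|\le1/2$. By \eqref{eq:tr}, there is a unit vector $\bm\zeta$ with $\sum_ig_i\bm\zeta^\top\m{M}_i\bm\zeta\ge m(\mc{A})/d$. The vector $\bm\xi=(\m{I}_d-\m{P})^{-1}\bm\zeta$ has norm at most $2$, and $\m{u}(\bm\xi)$ equals $\bm\zeta$ on the support of $\m{g}$. Hence \eqref{eq:mass} gives
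\[m(\mc{A})/d\le(\m{g}\otimes\bm\zeta)^\top\m{M}\m{u}(\bm\xi)\le8\tau/R .\]
In both cases $\rho\le8d\tau$. Adding the three bounds proves (i).

(ii) Let $\m{H}_i=\varepsilon m_i\m{I}_d+m_i\m{e}_a\m{e}_a^\top$ for $i\in\mc{V}_a$. We first check \eqref{eq:budget}. Take a unit vector $\bm\xi=t\bm\nu+\bm\xi'$ with $\bm\xi'\perp\bm\nu$, and put $\eta=\|(\m{H}_i+\sigma_i\m{J})\bm\xi\|/m_i$. We must show that $\eta\ge1/(41d)$, so we may assume $\eta\le1$. The inner product with $\bm\xi$ gives $\xi_a^2\le\eta$. Since $\m{J}\bm\xi\perp\bm\xi$, condition \eqref{eq:cut} gives
\[\tfrac12\|\bm\xi'\|\le\|\varepsilon\bm\xi+(\sigma_i/m_i)\m{J}\bm\xi\|\le\eta+|\xi_a|\le2\sqrt\eta .\]
Then $|t|/\sqrt d\le|\xi_a|+\|\bm\xi'\|\le5\sqrt\eta$. Therefore $1=t^2+\|\bm\xi'\|^2\le41d\eta$, as required.

Next we verify \eqref{eq:poinc}. The matrices $\m{H}_i$ are diagonal, so each coordinate can be treated separately. For a scalar function $\m{f}$ and a fixed $a$, we must bound
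\[q=\min_{c\in\mb{R}}\Big[\varepsilon\sum_{i\in\mc{V}}m_i(f_i-c)^2+\sum_{i\in\mc{V}_a}m_i(f_i-c)^2\Big].\]
Write $\Phi=\Phi(\m{f})$ and note that $\varepsilon/\lambda_2\le T$. If $\mc{V}_a$ is empty, then $q\le T\Phi$. Otherwise, shift $\m{f}$ so that $0$ is a median for the weights $m_i$. A median is within one standard deviation of the mean, so $\|\m{f}\|_m^2\le2\Phi/\lambda_2$. Let $\bar f$ be the weighted mean of $\m{f}$ on $\mc{V}_a$. Changing the sign of $\m{f}$ if needed, we assume $\bar f\ge0$. Lemma~\ref{lem:part} gives
\[p:=\sum_{i\in\mc{V}_a}m_i(f_i-\bar f)^2\le49d^7T\Phi .\]
Trying $c=0$ and $c=\bar f$, we obtain
\begin{align}\label{eq:q}
q\le4T\Phi+p+2r,\qquad r:=\bar f^2\min\{m(\mc{V}_a),\varepsilon m(\mc{V})\}.
\end{align}

We claim that $r\le8p+8T\Phi$. Assume $\bar f>0$, and let $\mc{A}=\{i\in\mc{V}_a:f_i\ge\bar f/2\}$ and $\mc{B}=\{i\in\mc{V}:f_i\le0\}$. If $m(\mc{A})<m(\mc{V}_a)/2$, then $p\ge m(\mc{V}_a)\bar f^2/8$ and the claim holds. Otherwise, truncating $2\m{f}/\bar f$ to $[0,1]$ shows that $\bar f^2\le4R\Phi$, where $R=R(\mc{A},\mc{B})$. Since $m(\mc{B})\ge m(\mc{V})/2$ and $\rho\le T$, either $m(\mc{A})R\le T$ or $m(\mc{V})R\le T^2$. The first case gives $m(\mc{V}_a)\bar f^2\le8T\Phi$, and the second gives $\varepsilon m(\mc{V})\bar f^2\le4T\Phi$. This proves the claim.

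By \eqref{eq:q}, condition \eqref{eq:poinc} holds with $\alpha=(20+17\cdot49d^7)T$. Lemma~\ref{lem:upper} shows that the scalings \eqref{eq:odd} are positive definite and that $\tau\le41d(4\alpha+5T)\le Cd^8T$.
\end{IEEEproof}

\subsection{Arbitrary real gains in odd dimensions}
The hypothesis of Theorem~\ref{thm:odd}(i) says that each agent is asymptotically stable when its neighbors stand still. We now remove it on a family of graphs.

For $k,s\ge2$ and $0<\gamma\le1$, let $\mc{G}(k,s,\gamma)$ have $k$ groups of $s$ vertices, so that $n=ks$. Vertices in different groups are joined with weight $\gamma/n$. Vertices in the same group are joined with the weight $w\in(0,1)$ that makes every degree equal to one. The Laplacian acts as $\gamma$ on zero-sum functions that are constant on groups. It acts as $\beta=1+w$ on functions with zero sum in each group. Hence $\lambda_2=\cdots=\lambda_k=\gamma$ and $\lambda_{k+1}=\beta\in(1,2)$.

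\begin{theorem}\label{thm:any}
Let $d$ be odd, $0<\gamma\le1$, and $s\ge2(1+2d/\gamma)(3/\gamma)^{d^2}$. On $\mc{G}(2d+1,s,\gamma)$, all real gains satisfying \eqref{eq:budget} have $\tau\ge1/(4d\lambda_2)$.
\end{theorem}
\begin{IEEEproof}
Suppose that $\tau<1/(4d\gamma)$. Then the map induced by $-\bm\Theta$ on $\mb{R}^{dn}/\mc{C}$ is Hurwitz, so $\tau$ is continuous at the given gains. After a small perturbation within \eqref{eq:budget}, we may assume that they are invertible.

First, at most $d$ agents have $\|\m{M}_i\|>2/\gamma$. Otherwise, choose at $d+1$ such agents a direction attaining $\|\m{M}_i\|$. Some nonzero combination $\m{u}$ of these $d+1$ vectors lies in $\mc{U}$. It satisfies $\sum_i\|\m{M}_i\m{u}_i\|^2>4\gamma^{-2}\|\m{u}\|_m^2\ge2\tau^2\Phi(\m{u})$, contrary to \eqref{eq:speed}. So we can select $d+1$ groups in which all agents have $\|\m{M}_i\|\le2/\gamma$.

Second, call agent $i$ exceptional if $\m{D}_i\bm\zeta=\mu\bm\zeta$ for a complex unit vector $\bm\zeta$ and some $\mu$ with $\text{Re}\,\mu\le0$. For another agent $j$ of its group, let $\m{y}$ equal $\bm\zeta$ at $i$, $-\bm\zeta$ at $j$, and zero elsewhere. Then $\bar{\m{L}}\m{y}=\beta\m{y}$ and $\Phi(\m{y})=2\beta$. The function $\bm\Theta\m{y}-\beta\mu\m{y}$ equals $\beta(\m{D}_i-\m{D}_j)\bm\zeta$ at $j$ and vanishes elsewhere. Lemma~\ref{lem:nec}(i) gives $2\beta\le\tau^2\beta^2\|\m{D}_i-\m{D}_j\|^2$, so $\|\m{D}_i-\m{D}_j\|\ge\gamma$. All gains lie in the unit ball of a normed space of dimension $d^2$. By comparing volumes, each group has at most $(3/\gamma)^{d^2}$ exceptional agents.

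In a selected group, exceptional agents have $\tr(\m{M}_i)\ge-2d/\gamma$, and the others satisfy \eqref{eq:tr}. By the choice of $s$, the traces in that group add up to at least $s/2$. Lemma~\ref{lem:trace} applies to the indicators of the selected groups with $\kappa=1/2$ and $\Lambda=\gamma$. It gives $\tau\ge1/(4d\gamma)$, a contradiction.
\end{IEEEproof}

\section{Optimal coupling gain for agents with internal dynamics}\label{sec:dyn}
In this section, the scaled states share a drift:
\begin{align}\label{eq:drift}
\dot{\m{y}}_i=\bm\varphi(t,\m{y}_i)-c|\m{S}_i|\sum_{j\in\mc{N}_i}w_{ij}(\m{y}_i-\m{y}_j),\quad i=1,\ldots,n.
\end{align}
Here $c>0$, and $\bm\varphi$ is continuous and $\ell$-Lipschitz in its second argument, with $\ell>0$. This is also a network of identical agents with states $\m{y}_i$ and coupling matrices $|\m{S}_i|$. The drift need not commute with these matrices. The linear agents $\dot{\m{x}}_i=\m{A}\m{x}_i+\m{u}_i$ of \cite{MSC23} take this form when $\m{S}_i\m{A}\m{S}_i^{-1}$ does not depend on $i$, which is exactly when the MSC space is invariant.

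\begin{theorem}\label{thm:sync}
Let the scalings be definite, with time constant $\tau$.
\begin{enumerate}
\item[(i)] If $c>2\ell\tau$, every solution of \eqref{eq:drift} satisfies $\Phi(\m{y}(t))\le2e^{-(c/\tau-2\ell)t}\Phi(\m{y}(0))$.
\item[(ii)] Let $\bm\varphi(t,\bm\xi)=\ell\bm\xi$ and $\Gamma\ge1$. If every solution satisfies $\Phi(\m{y}(t))\le\Gamma\Phi(\m{y}(0))$ for all $t\ge0$, then $c\ge\ell\tau/(1+\ln\Gamma)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Let $U=V+\tau\Phi$ with $V$ as in \eqref{eq:V}, so that $\tau\Phi\le U\le2\tau\Phi$. The function $\m{z}_i=\bm\varphi(t,\m{y}_i)$ satisfies $\Phi(\m{z})\le\ell^2\Phi(\m{y})$. Using $\Phi(\m{y},\bm\Theta\m{y})\ge0$, we get
\[\dot U=-2cU(\m{y},\bm\Theta\m{y})+2U(\m{y},\m{z})\le-2c\Phi+4\tau\ell\Phi\le-(c/\tau-2\ell)U .\]

(ii) The solutions are $e^{\ell t}e^{-ct\bm\Theta}\m{y}(0)$. Hence $\Phi(e^{-t\bm\Theta}\m{y}(0))\le\min\{1,\Gamma e^{-2\ell t/c}\}\Phi(\m{y}(0))$. Integrating gives $\tau\le(c/\ell)(1+\ln\Gamma)$.
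\end{IEEEproof}

Let $c^*$ be the infimum of the gains at which some admissible scalings synchronize \eqref{eq:drift} for every $\ell$-Lipschitz drift, with $\Phi(\m{y}(t))\le2\Phi(\m{y}(0))$. Theorem~\ref{thm:sync} gives
\[\tfrac12\ell\tau_d^*\le c^*\le2\ell\tau_d^*,\]
so $c^*/\ell$ obeys \eqref{eq:law}. For even $d$, every $c>36\ell/\sqrt{\lambda_2}$ suffices. For symmetric admissible scalings, $\bm\Theta$ is self-adjoint for $\Phi$, and its least nonzero eigenvalue is $1/\tau\le\lambda_2$. With such scalings, the drift $\ell\bm\xi$ is not synchronized unless $c>\ell/\lambda_2$.

\section{Examples}\label{sec:ex}
\subsection{A ring}
The cycle with $n$ vertices and unit weights has normalized eigenvalues $1-\cos(2\pi j/n)$. For $n>d$, both $\lambda_2$ and $\lambda_{d+1}$ are $\asymp n^{-2}$. Since $\tau_d^*\le1/\lambda_2$, Theorems~\ref{thm:even} and~\ref{thm:odd} give $\tau_d^*\asymp n$ for even $d$ and $\tau_d^*\asymp n^2$ for odd $d$.

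For $d=2$ and even $n\ge4$, the speed-up can be read from the spectrum. Let $2\m{S}_i$ be the rotation by the angle $(-1)^i\theta$, where $\theta=\pi/2-2\pi/n$. In complex notation, $\bm\Theta$ acts on the Fourier modes $j$ and $j+n/2$ by a matrix with trace $2\cos\theta$ and determinant $\sin^2(2\pi j/n)$. Its eigenvalues are
\[\cos\theta\pm\sqrt{\cos^2\theta-\sin^2(2\pi j/n)},\quad j=0,\ldots,n/2-1.\]
All nonzero ones have real part at least $\sin(2\pi/n)$. This is $\cot(\pi/n)$ times the standard rate $\lambda_2$, a factor of about $318$ for $n=1000$, although the norms of the gains are unchanged.

\subsection{Weakly linked groups of equal size}
Consider $\mc{G}(k,s,\gamma)$ with odd $d$. If $k>d$, then $\lambda_{d+1}=\gamma$ and $\tau_d^*\asymp1/\gamma$.

Let $k\le d$, so that $\lambda_{d+1}^{-1}\le1$. To bound $\rho$, take a pair $\mc{A},\mc{B}$ from \eqref{eq:rho} with resistance $R$. Split the minimizer $\m{h}$ into a constant and its components $\m{h}',\m{h}''$ for the eigenvalues $\gamma,\beta$. Then $|h'_i|^2\le1/(s\gamma R)$ and $\|\m{h}''\|_m^2\le1/R$. Comparing the means of $\m{h}$ on $\mc{A}$ and $\mc{B}$ gives
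\[1\le2(s\gamma R)^{-1/2}+2(m(\mc{A})R)^{-1/2}.\]
Thus $m(\mc{V})R\le16k/\gamma$ or $m(\mc{A})R\le16$. It follows that $\rho\le16\sqrt{k/\gamma}$ and $\tau_d^*\asymp\gamma^{-1/2}$. In $\mb{R}^3$, three groups admit the full quadratic speed-up, while four groups admit at most a constant factor.

\subsection{Groups of unequal size}
Consider the path on four vertices with weights $1,\delta^3,\delta$, where $0<\delta\le1$. Here $\lambda_2=1-((1+\delta^2)(1+\delta^3))^{-1/2}\asymp\delta^2$ and $\lambda_4=2$. All effective resistances are at most $3\delta^{-3}$, and $R(\{3,4\},\{1,2\})=\delta^{-3}$. Hence $\rho\asymp\delta^{-3/2}$, and
\[\tau_1^*\asymp\delta^{-2},\qquad\tau_2^*\asymp\delta^{-1},\qquad\tau_3^*\asymp\delta^{-3/2}.\]
So the term $\rho$ cannot be removed from \eqref{eq:law}.

\section{Conclusions}\label{sec:concl}
In this paper, the best time constant of gain-limited MSC with definite scalings was determined on every connected undirected graph, up to factors depending only on the dimension. In even dimensions, nonsymmetric scalings reduce it from $1/\lambda_2$ to order $\lambda_2^{-1/2}$. In odd dimensions, the reduction is limited by $\lambda_{d+1}$ and $\rho$. The same law governs the coupling gain of identical Lipschitz agents under an overshoot bound.

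The results concern continuous time, and no saving in communication rounds is claimed for a sampled implementation. The lower bounds concern the time constant \eqref{eq:tau}; the best asymptotic decay rate is not determined here. It also remains open whether Theorem~\ref{thm:odd}(i) holds on every graph without the hypothesis on the eigenvalues of the gains.

\appendices
\section{Disjointly supported functions of small disagreement}\label{app:A}
\begin{lemma}\cite{LOT}\label{lem:LOT}
There is an absolute constant $C_0$ with the following property. For every connected undirected weighted graph and every $k\le n$, there are $k$ nonzero scalar functions $\m{g}^a$ with pairwise disjoint supports such that $\Phi(\m{g}^a)\le C_0k^6\lambda_k\|\m{g}^a\|_m^2$ for all $a$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:part}}\label{app:B}
Step~1 below is the step-function approximation of \cite{KLLOT}. Step~2 deletes centers one at a time, as in reverse greedy clustering \cite{CKY}. Partitions with a related conductance property are constructed in \cite{OT}.

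If $k\ge n$, take singletons. Otherwise let $\lambda=\lambda_{k+1}$. By \eqref{eq:disjoint} and the Courant--Fischer theorem, among any $k+1$ scalar functions with disjoint supports, at least one satisfies
\begin{align}\label{eq:CF}
\|\m{g}\|_m^2\le2\Phi(\m{g})/\lambda .
\end{align}
For a function $\m{F}$ from $\mc{V}$ to a Euclidean space, let
\[E_N(\m{F})=\min_{|Z|\le N}\Big(\sum\nolimits_i m_i\dist(\m{F}_i,Z)^2\Big)^{1/2}\]
be the least error of an approximation by $N$ centers.

\emph{Step 1: every scalar $\m{f}$ satisfies $E_{k+1}(\m{f})^2\le3(k+1)\Phi(\m{f})/\lambda$.} Assume that $\m{f}$ is not constant. Set $\eta=3\Phi(\m{f})/\lambda$ and $t_0=\min_if_i$. Given $t_a$, consider for $t\ge t_a$ the function
\[g_i=\max\{0,\min\{f_i-t_a,\ t-f_i\}\}.\]
Its norm is continuous in $t$ and vanishes at $t=t_a$. If $\|\m{g}\|_m^2=\eta$ for some $t$, record this function and put $t_{a+1}=t$. Otherwise stop; then $\max\{f_i-t_a,0\}$ has squared norm less than $\eta$. The recorded functions have disjoint supports. Each has $\Phi(\m{g})\le\Phi(\m{f})$ and so violates \eqref{eq:CF}. Hence at most $k$ are recorded. The centers $t_0,t_1,\ldots$ number at most $k+1$ and give a squared error of at most $(k+1)\eta$.

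\emph{Step 2: if $N\ge k$, then $E_N(\m{F})\le E_{N+1}(\m{F})+\sqrt{8\Phi(\m{F})/\lambda}$.} Let $Z$ be an optimal set of $N+1$ distinct centers. For $z\in Z$, put
\[g_i^z=\dist(\m{F}_i,Z\setminus\{z\})-\dist(\m{F}_i,Z).\]
This is nonzero only if $z$ is the unique center nearest to $\m{F}_i$, so the supports are disjoint. Distance functions are $1$-Lipschitz, so $\Phi(\m{g}^z)\le4\Phi(\m{F})$. By \eqref{eq:CF}, some $z$ has $\|\m{g}^z\|_m^2\le8\Phi(\m{F})/\lambda$. Delete this center and use the triangle inequality.

\emph{Step 3: the partition.} For $2\le r\le k$, let $\m{F}^r=(\bm\psi_2/\sqrt{\lambda_2},\ldots,\bm\psi_r/\sqrt{\lambda_r})$, and let $\m{F}^1$ be the map to a single point. Each coordinate has disagreement one, so $\Phi(\m{F}^r)\le k$. Take the product of $k$ optimal centers for $\m{F}^{r-1}$ and the centers of Step~1 for the last coordinate. This gives at most $k(k+1)$ centers. Applying Step~2 $k^2$ times, we obtain
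\[E_k(\m{F}^r)\le E_k(\m{F}^{r-1})+\frac{\sqrt{3(k+1)}+k^2\sqrt{8k}}{\sqrt\lambda}\le E_k(\m{F}^{r-1})+\frac{6k^{5/2}}{\sqrt\lambda}.\]
Hence $E_k(\m{F}^k)\le6k^{7/2}/\sqrt\lambda$. Partition $\mc{V}$ by assigning each vertex to a nearest one of $k$ optimal centers for $\m{F}^k$.

Expanding in eigenvectors, any $\m{f}$ can be written as $f_i=c+\m{b}^\top\m{F}_i^k+f_i'$, where $\|\m{b}\|^2\le\Phi(\m{f})$ and $\|\m{f}'\|_m^2\le\Phi(\m{f})/\lambda$. Replacing $\m{F}_i^k$ by its center and dropping $\m{f}'$ gives a function that is constant on each part. Its distance from $\m{f}$ is at most
\[\|\m{b}\|E_k(\m{F}^k)+\|\m{f}'\|_m\le7k^{7/2}\sqrt{\Phi(\m{f})/\lambda}.\]
Squaring proves the lemma.\hfill$\blacksquare$

\end{document}
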